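# Lexicographic Max-Ordering – The Optimal Number of Single Criterion Problems for at Most One Sum Objective

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many single criterion sum problems must be solved to find a lexicographic max-ordering solution of a combinatorial problem with $m$ elements and $Q\ge 2$ criteria, of which at most one is a sum and the others are bottleneck functions. Section 1 describes the model and earlier work. Section 2 collects properties of threshold vectors.

Section 3 gives two algorithms. Ehrgott's method for one sum and one bottleneck objective solves $O(m)$ sum problems. We treat one sum and any number $Q-1$ of bottleneck objectives with $O(Q!+Q\log m)$ of them.

Section 4 proves matching lower bounds for algorithms that see the feasible set only through a solver for sum problems. For $m\ge 4Q^2$, the optimal deterministic number of problems is $(1+o(1))\max\{(\mathrm e-1)Q!,\ (Q-1)\log_2 m\}$ with one sum objective, as $m\to\infty$. With no sum objective it is exactly $\lfloor(\mathrm e-1)Q!\rfloor$. Under the Strong Exponential Time Hypothesis, time $(Q!)^{1-\varepsilon}(Qm)^{O(1)}$ is impossible even for spanning trees and paths.

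## 1 Introduction

Let $E$ be a set of $m$ elements and $\mathcal F$ a nonempty family of feasible subsets of $E$. There are $Q\ge2$ weight functions $w_q:E\to\mathbb N_0$. The objective $f_q$ is either a sum function, $f_q(F)=\sum_{e\in F}w_q(e)$, or a bottleneck function, $f_q(F)=\max_{e\in F}w_q(e)$, with $\max\emptyset=0$. We write $f=(f_1,\dots,f_Q)$ and $[n]=\{1,\dots,n\}$. Inequalities between vectors are componentwise, and logarithms have base 2.

**Definition 1** *For a vector $x$, let $\Theta(x)$ be its nonincreasing rearrangement, and put $\Theta(F)=\Theta(f(F))$. A* lex-MO solution *is a feasible $F$ for which $\Theta(F)$ is lexicographically minimal. The minimal vector is denoted by $\theta=(\theta_1,\dots,\theta_Q)$.*

With two sum objectives the problem is NP-hard already for spanning trees [8]. We therefore assume that $f_2,\dots,f_Q$ are bottleneck functions. We speak of the *mixed case* if $f_1$ is a sum, and of the *pure case* if $f_1$ is also a bottleneck function.

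**Definition 2**

1. *A* sum call *takes arbitrary costs $c:E\to\mathbb R$ and returns some $F\in\mathcal F$ minimizing $c(F)=\sum_{e\in F}c(e)$.*
2. *A* restricted call *takes $E'\subseteq E$ and returns a feasible $F\subseteq E'$ with smallest $f_1(F)$, or reports that there is none. In the pure case it may return any feasible $F\subseteq E'$, so it is only a feasibility test.*
3. *Consider deterministic algorithms that know $E$ and the weights, access $\mathcal F$ only by sum calls, and output a lex-MO solution whichever minimizers are returned. Their least worst-case number of calls is $C_1(Q,m)$ in the mixed case and $C_0(Q,m)$ in the pure case.*

In both cases a restricted call is realized by one sum call with prohibitive costs outside $E'$. Throughout we use
$$\gamma=\sum_{i\ge1}\frac1{i!}=\mathrm e-1,\qquad P=(Q-1)!,\qquad k=\lceil\log(Qm+2)\rceil .$$

Ehrgott [5, Theorem 1] solves the mixed case for $Q=2$ with $O(m)$ calls. For the pure case [5, Theorem 2] he solves at most one bottleneck problem for each ordered tuple of fewer than $Q$ criteria. There are $\sum_{i=1}^Q Q!/i!=\lfloor\gamma Q!\rfloor$ such tuples.

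For general $Q$, the mixed case can be solved by generating all nondominated points, as done by Gorski, Klamroth and Ruzika [7] and by Bornstein et al. [3]; see [2] for two criteria. This takes $O(m^{Q-1})$ calls. Kasperski and Zieliński [10] minimize ordered weighted averages of bottleneck objectives with $O(m^Q)$ feasibility tests. Adding ordinary bisection to Ehrgott's tuples gives $O(Q!\log(Qm))$ restricted calls, and we do not regard that bound as new.

Our main result (Theorem 3) is that, for $m\ge4Q^2$,
$$C_1(Q,m)=\max\{\gamma Q!,\ (Q-1)\log m\}+O\big(P+\sqrt{P\log m}\big),\qquad C_0(Q,m)=\lfloor\gamma Q!\rfloor .$$
Thus, to first order, one pays only the larger of the enumeration cost and the search cost. In the pure case Ehrgott's number of subproblems is exactly optimal. There our algorithmic gain is that $O(Q!+Q\log m)$ plain feasibility tests can replace the bottleneck problems (Theorem 1).

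Several tools are borrowed. The enumeration of tuples comes from [5]. Gao et al. [6] showed that an extremum of $n$ numbers from a universe $U$ can be found with $\Theta(n+\log|U|)$ unary tests. Proposition 2 is a version of their upper bound with leading constant one on the logarithm. Hiding a solution from a linear optimization oracle by an exchange argument follows Lee, Onn and Weismantel [11, Theorem 7.1]. The role of maximal infeasible threshold vectors appears in Ehlers [4]. The last reduction uses the idea behind Berkowitz's pseudo-complements for slice functions [1], and is in the spirit of the lower bounds in [12].

## 2 Properties of Threshold Vectors

Let $B=[Q]$ in the pure case and $B=\{2,\dots,Q\}$ otherwise. For $u\in\mathbb N_0^Q$ put
$$E(u)=\{e\in E: w_q(e)\le u_q\text{ for all }q\in B\}.$$
To *test* $u$ is to make a restricted call for $E(u)$. The test *succeeds* if it returns $F$ with $f(F)\le u$. This happens if and only if some feasible solution satisfies $f(F)\le u$. This fact and Propositions 1 and 3 hold for an arbitrary function $f_1:\mathcal F\to\mathbb N_0$.

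We compute $\theta$ in stages. In stage $j$ the values $\theta_1,\dots,\theta_{j-1}$ are known. Put $\theta_0=\infty$.

**Definition 3** *A* pattern *of stage $j$ is an injective map $\pi:[j-1]\to[Q]$. It is* closed *if $1$ lies in its image, and* open *otherwise. The vector $u(\pi,t)$ has entry $\theta_i$ at coordinate $\pi(i)$ for $i<j$, and entry $t$ elsewhere. The* value *of $\pi$ is*
$$x(\pi)=\min\{t\in\mathbb N_0: f(F)\le u(\pi,t)\text{ for some }F\in\mathcal F\},$$
*with $\min\emptyset=\infty$.*

Stage $j$ has $Q!/(Q-j+1)!$ patterns, of which $P/(Q-j)!$ are open.

For the analysis, fix a lex-MO solution $F^*$ and a permutation $\sigma$ with $f_{\sigma(i)}(F^*)=\theta_i$ for all $i$. Let $\sigma_j$ be the restriction of $\sigma$ to $[j-1]$.

**Proposition 1** *Let $\pi$ be a pattern of stage $j$.*

1. *If $F\in\mathcal F$, $t\le\theta_{j-1}$ and $f(F)\le u(\pi,t)$, then $\Theta_i(F)=\theta_i$ for $i<j$, and $\theta_j\le\Theta_j(F)\le t$.*
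2. *We have $x(\pi)\ge\theta_j$ and $x(\sigma_j)=\theta_j$.*

**Proof:**

1. Sorting preserves componentwise inequalities, so $\Theta(F)\le(\theta_1,\dots,\theta_{j-1},t,\dots,t)$. Together with $\Theta(F)\ge_{lex}\theta$ this gives the claim.
2. If $x(\pi)\le\theta_{j-1}$, apply part 1. Otherwise $x(\pi)>\theta_{j-1}\ge\theta_j$. Finally, $f(F^*)\le u(\sigma_j,\theta_j)$. □

A stage therefore amounts to finding the least of many numbers by threshold questions.

**Proposition 2** *The minimum $y^*$ of $n$ unknown integers $y_1,\dots,y_n\in\{0,\dots,2^k-1\}$ can be found deterministically with at most $k+3\sqrt{nk}+4n$ questions of the form "$y_i\le l$?".*

**Proof:**
Let $r=\lceil\sqrt{k/n}\,\rceil$ and $D=\lceil k/r\rceil$. Consider the tree of integer intervals with root $I_0=\{0,\dots,2^{rD}-1\}$. An interval of depth less than $D$ is split into $2^r$ children of equal length. An interval of depth at least $D$ is a singleton and has itself as its only child.

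We maintain a path $I_0,\dots,I_d$ from the root and a counter $h\le d$. Each index is *free*, *parked* or *discarded*. Exactly one index is parked at each of the depths $h+1,\dots,d$. Initially $h=d=0$ and all indices are free. While $h<D$, we make one of the following moves.

- (a) If no index is free, free the index parked at depth $h+1$ and increase $h$ by one.

Otherwise choose a free index $i$ and ask whether $y_i<\min I_d$.

- (b) If so, discard the index parked at depth $d$ and decrease $d$ by one.
- (c) If not, find by bisection the last child $I$ of $I_d$ with $\min I\le y_i$. This takes at most $r$ questions. Append $I$ to the path and park $i$ at its depth.

We claim three invariants:

- $\min I_h\le y^*\le\max I_d$;
- an index $i$ parked at depth $d'$ has $y_i\ge\min I_{d'}$;
- a discarded index $i$ has $y_i>y^*$.

In (a), an index attaining $y^*$ is neither free nor discarded, so it is parked. Hence $d>h$ and $y^*\ge\min I_{h+1}$. In (b), we have $y^*<\min I_d$. Hence $d>h$, and the index parked at depth $d$ has value greater than $y^*$. In (c), either $y_i\in I$ or $I$ is the last child of its parent, so $y^*\le\max I$. Thus every move is well defined and preserves the invariants. When $h=D$ we have $I_D=\{y^*\}$.

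Move (a) occurs at most $D$ times, (b) at most $n$ times, and (c) at most $n+D$ times. Since $Dr\le k+r-1$ and $D\le k/r+1$, the number of questions is at most
$$n+(n+D)(r+1)\le k+2nr+k/r+2n\le k+3\sqrt{nk}+4n.\qquad\Box$$

The value $\theta_j$ may come from $f_1$, and then need not be the weight of an element. It nevertheless suffices to search among the bottleneck weights.

**Proposition 3** *Let $\Pi$ be a set of $n$ patterns of stage $j$ containing $\sigma_j$. There is a procedure SEARCH$(\Pi)$ that makes at most $k+3\sqrt{nk}+4n$ restricted calls, one of which returns $F$ with $\Theta_i(F)=\theta_i$ for all $i\le j$.*

**Proof:**
Let $0=t_0<\dots<t_L$ consist of $0$ and the weights $w_q(e)$ with $q\in B$. Put $t_{L+1}=\infty$, and note that $L+1\le2^k-1$. For $\pi\in\Pi$ let $y_\pi=\min\{l:x(\pi)\le t_l\}$.

For $0\le l\le L$, the question "$y_\pi\le l$?" is answered by testing $u(\pi,t_l)$. Other questions need no call. SEARCH runs the procedure of Proposition 2 on these numbers. By Proposition 1, $y^*$ is the least $l$ with $\theta_j\le t_l$.

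Case 1: $\theta_j=t_{y^*}$. Then $y^*\le L$. Some question "$y_\pi\le y^*$?" was answered positively. Otherwise, raising all minimal numbers by one would change the minimum but none of the answers. The corresponding call returned $F$ with $f(F)\le u(\pi,\theta_j)$.

Case 2: $y^*\ge1$ and $t_{y^*-1}<\theta_j<t_{y^*}$. Take $\pi=\sigma_j$, so that $y_\pi=y^*$. The question "$y_\pi\le y^*-1$?" was asked. Otherwise, lowering $y_\pi$ by one would change the minimum but none of the answers. Since $E(u(\pi,t_{y^*-1}))=E(u(\pi,\theta_j))$, this call is also a test of $u(\pi,\theta_j)$. It therefore returned $F$ with $f(F)\le u(\pi,\theta_j)$.

In both cases Proposition 1 finishes the proof. □

In the mixed case a closed pattern imposes a budget on the sum. Whenever the pattern matters, this budget is tight, and no search is needed.

**Proposition 4** *In the mixed case, let $\pi$ be a closed pattern of stage $j$, and let $\theta_{j-1}\ge1$. One sum call yields a feasible $F$ which satisfies $f(F)\le u(\pi,x(\pi))$ if $x(\pi)<\theta_{j-1}$.*

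**Proof:**
Let $\pi(a)=1$ and $E'=E(u(\pi,\theta_{j-1}-1))$. We first show that every feasible $F\subseteq E'$ has $f_1(F)\ge\theta_a$.

Suppose not, and let $b$ be the largest index below $j$ with $\theta_b=\theta_a$. Only the criteria $\pi(i)$ with $i\le b$ and $i\ne a$ can have value at least $\theta_a$ on $F$. Their upper bounds form the multiset $\{\theta_1,\dots,\theta_{b-1}\}$. Hence $\Theta_i(F)\le\theta_i$ for $i<b$ and $\Theta_b(F)<\theta_b$. This contradicts the minimality of $\theta$.

Let $w'(e)$ be the maximum of $w_q(e)$ over all $q$ outside the image of $\pi$. Number $E'$ as $e_1,e_2,\dots$ by nondecreasing $w'$, and put
$$c(e_i)=2^m w_1(e_i)+2^{i-1}.$$
Give all other elements cost $c(E')+1$. If $E'$ contains a feasible solution, the call returns such a solution. It minimizes $f_1$ and, subject to that, $\max_{e\in F}w'(e)$.

Now let $x(\pi)<\theta_{j-1}$. A feasible $G$ with $f(G)\le u(\pi,x(\pi))$ lies in $E'$. By the first part it has $f_1(G)=\theta_a$, which is the minimum there. So the returned $F$ has $f_1(F)=\theta_a$ and $\max_{e\in F}w'(e)\le x(\pi)$. □

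## 3 Algorithms

Both algorithms keep an *incumbent* $\hat F$. This is a solution with lexicographically smallest $\Theta$ among all those returned so far, and it is the output. If some returned $F$ has $\Theta_i(F)=\theta_i$ for $i<j$, then so does $\hat F$, and $\theta_j\le\Theta_j(\hat F)\le\Theta_j(F)$. In the estimates we use $\sum_{i\ge1}1/\sqrt{i!}<2.5$.

### 3.1 One arbitrary objective and bottleneck functions

The first algorithm only deletes elements and never changes a weight.

**Algorithm 1**

Step 1 Put $j=1$.

Step 2 Run SEARCH on all patterns of stage $j$. Put $\theta_j=\Theta_j(\hat F)$.

Step 3 If $j=Q$, stop. Otherwise increase $j$ by one and go to Step 2.

**Theorem 1** *Let $f_1:\mathcal F\to\mathbb N_0$ be arbitrary, and let $f_2,\dots,f_Q$ be bottleneck functions. Algorithm 1 finds a lex-MO solution with at most*
$$7\,Q!+8\sqrt{Q!\,k}+Qk=O(Q!+Q\log m)$$
*restricted calls. In the pure case these calls are feasibility tests.*

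**Proof:**
Correctness follows from Proposition 3 by induction on $j$. The numbers of patterns in the $Q$ stages are $Q!/i!$ for $i=Q,\dots,1$. Summing the bound of Proposition 3 over them gives at most $Qk+7.5\sqrt{Q!\,k}+4\gamma Q!$. □

If a restricted call, including the evaluation of $f_1$, takes time $S$, then the total time is $O\big((Q!+Q\log m)(S+Qm+Q\log Q)\big)$.

### 3.2 One sum objective and bottleneck functions

In the mixed case we evaluate the closed patterns first, and search only if an open pattern is strictly better. When that happens, all earlier positions for the sum objective are ruled out. The set $A$ records the positions that remain possible.

**Algorithm 2**

Step 1 Run SEARCH on the single pattern of stage 1. Put $\theta_1=\Theta_1(\hat F)$, $A=\{1\}$ and $j=2$.

Step 2 If $\theta_{j-1}=0$, stop. Make the call of Proposition 4 for every pattern $\pi$ of stage $j$ with $\pi(a)=1$ for some $a\in A$.

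Step 3 Put $v=\Theta_j(\hat F)$. If $v=0$, stop. Test $u(\pi,v-1)$ for every open pattern $\pi$ of stage $j$.

Step 4 If $j=Q$, stop. If a test in Step 3 succeeded, run SEARCH on the open patterns of stage $j$ and put $A=\emptyset$.

Step 5 Put $\theta_j=\Theta_j(\hat F)$, add $j$ to $A$, increase $j$ by one and go to Step 2.

**Theorem 2** *In the mixed case, Algorithm 2 finds a lex-MO solution with at most*
$$(Q-1)\max\{k,\gamma P\}+14P+8\sqrt{Pk}$$
*sum calls.*

**Proof:**
Let $a^*=\sigma^{-1}(1)$. We show that at the start of each stage $j\ge2$,
$$\Theta_i(\hat F)=\theta_i\text{ for all }i<j,\qquad\text{and}\qquad a^*\in A\ \text{ or }\ a^*\ge j. \tag{1}$$
For $j=2$ this follows from Proposition 3. Assume (1) for $j$. A stop at the value $0$ is correct, because all later entries of $\Theta(\hat F)$ then vanish.

Every pattern $\pi$ treated in Step 2 satisfies
$$v\le x(\pi). \tag{2}$$
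For $x(\pi)<\theta_{j-1}$ this follows from Propositions 4 and 1. Otherwise it follows from $v\le\theta_{j-1}$. By (1), the pattern $\sigma_j$ is either open or treated in Step 2.

Case 1: No test in Step 3 succeeds. Then (2) also holds for the open patterns. So $v\le x(\sigma_j)=\theta_j$, and the $j$-th entry of the incumbent is correct. No position is removed from $A$.

Case 2: Some test succeeds. Then $\theta_j<v$ by Proposition 1. By (2), $\sigma_j$ was not treated in Step 2. So it is open, and $a^*\ge j$. For $j<Q$, SEARCH makes the $j$-th entry correct by Proposition 3, and emptying $A$ does not remove $a^*$. For $j=Q$, the set $E(u(\sigma_Q,t))$ does not depend on $t$. Hence Step 3 has already returned $F$ with $f(F)\le u(\sigma_Q,\theta_Q)$.

This proves (1) for $j+1$ if $j<Q$, and optimality of the output if $j=Q$.

We now count the calls. Let $J\subseteq[Q-1]$ be the set of stages in which SEARCH is run, and let $h=|J|$. Note that $1\in J$. Stage $j$ has $P/(Q-j)!$ open patterns. So all searches together cost at most $hk+7.5\sqrt{Pk}+4\gamma P$, and Step 3 costs at most $(\gamma+1)P$ in total.

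We charge the calls of Step 2 to the positions $a\in[Q-1]$. While $a\in A$, it causes $P/(Q-j+1)!$ calls in stage $j$.

- If $a+1\in J$, then $a$ is used only in stage $a+1$ and costs $P/(Q-a)!$. These $h-1$ positions cost at most $\gamma P$ together.
- Each of the other $Q-h$ positions costs at most $\sum_{i\ge1}P/i!=\gamma P$.

The total is at most
$$hk+(Q-1-h)\gamma P+(7\gamma+1)P+7.5\sqrt{Pk}.$$
Since $h\le Q-1$ and $7\gamma+1<14$, the bound follows. □

The costs in Proposition 4 are nonnegative integers, but they have $O(m)$ more bits than the weights. Algorithm 1 may be preferable when long numbers are expensive.

## 4 Lower Bounds

In Sections 4.1 and 4.2 the ground set has two disjoint parts. A label $u$ determines a subset $X_u$ of the first part and a subset $Y_u$ of the second. We put $F(u,v)=X_u\cup Y_v$. Every cost function then satisfies
$$c(F(u,v))+c(F(u',v'))=c(F(u,v'))+c(F(u',v)). \tag{3}$$
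Unused elements are added to reach size $m$. A *randomized* algorithm must succeed with probability at least $2/3$ on every instance, and we count its largest number of calls.

### 4.1 The factorial term

**Proposition 5** *Let $m\ge4Q^2$. Let $N$ be the number of patterns of all stages in the pure case, and the number of closed patterns of all stages in the mixed case. Every deterministic algorithm needs at least $N$ sum calls, and every randomized algorithm at least $N/3$.*

**Proof:**
Put $\theta_i=2^{Q+2-i}$. Let $U$ consist of the vectors $u(\pi,\theta_j-1)$, where $j\in[Q]$ and $\pi$ is a pattern of stage $j$. In the mixed case only closed patterns are taken. These $N$ vectors are distinct, and each satisfies $\Theta(u)<_{lex}\theta$.

Each part of the ground set has one element $(q,y)$ for every $q\in[Q]$ and every $y\in\{\theta_i,\theta_i-1:i\in[Q]\}$. This makes $4Q^2$ elements. The element $(q,y)$ has weight $y$ in criterion $q$ and weight $0$ in all others. The exception is that in the mixed case $(1,y)$ has weight $\lfloor y/2\rfloor$ in criterion 1.

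For $u\in U\cup\{\theta\}$, let $X_u$ and $Y_u$ be the two copies of $\{(q,u_q):q\in[Q]\}$. Then $z=f(F(u,v))$ satisfies $z_q=\max\{u_q,v_q\}$ for $q\in B$. In the mixed case $z_1=(u_1+v_1)/2$, because $u_1$ and $v_1$ are even. In particular $f(F(u,u))=u$.

We claim that $\Theta(z)>_{lex}\theta$ for distinct $u,v\in U$. It suffices to find $i<Q$ with
$$\Theta_l(z)\ge\theta_l\ \text{ for } l\le i,\qquad \Theta_{i+1}(z)>\theta_{i+1}. \tag{4}$$

Case 1: We are in the mixed case and $u_1\ne v_1$. Say $u_1=\theta_a$ and $v_1=\theta_b$ with $a<b$. Then $v$ carries $\theta_1,\dots,\theta_a$ on bottleneck criteria, and $z_1>\theta_a/2=\theta_{a+1}$. So (4) holds with $i=a$.

Case 2: Otherwise $z$ is the componentwise maximum of $u$ and $v$. Let these come from patterns $\pi,\pi'$ of stages $j\le j'$. Suppose the patterns differ on $[j-1]$, first at position $i$. Then $z$ is at least $\theta_l$ at $\pi(l)$ for $l<i$, and at least $\theta_i$ at the two further coordinates $\pi(i)$ and $\pi'(i)$. This gives (4). If the patterns agree on $[j-1]$, then $j<j'$. Now $v$ carries $\theta_1,\dots,\theta_j$, while every entry of $u$ is at least $\theta_j-1>\theta_{j+1}$. So (4) holds with $i=j$.

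This proves the claim. Define
$$\mathcal F_0=\{F(\theta,\theta)\}\cup\{F(u,v):u,v\in U,\ u\ne v\},\qquad \mathcal F_u=\mathcal F_0\cup\{F(u,u)\}\quad(u\in U).$$
By the claim, $F(u,u)$ is the only lex-MO solution of $\mathcal F_u$.

Say that $c$ *exposes* $u$ if $c(F(u,u))<\min_{F\in\mathcal F_0}c(F)$. By (3), no $c$ exposes two different labels. Fix answers for $\mathcal F_0$, and use the same answer for $\mathcal F_u$ whenever $u$ is not exposed.

A deterministic algorithm making fewer than $N$ calls on $\mathcal F_0$ leaves some $u$ unexposed. On $\mathcal F_u$ it then outputs the same member of $\mathcal F_0$, which is wrong.

If a randomized algorithm makes at most $T$ calls, some $u$ is exposed with probability at most $T/N$ in its run on $\mathcal F_0$. On $\mathcal F_u$ it then errs with probability at least $2/3-T/N$. Hence $T\ge N/3$. □

### 4.2 The logarithmic term

A sum call returns a whole solution and can convey many bits, so counting outcomes does not give the bound we need. We apply (3) at every node of a binary tree.

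**Proposition 6** *Let $m\ge4Q^2$, $\ell=\lfloor\log\frac m{2(Q-1)}\rfloor$ and $D=(Q-1)\ell$. In the mixed case every deterministic algorithm needs at least $D$ sum calls, and every randomized algorithm at least $D/6$.*

**Proof:**
Put $b=2^\ell$, $M=(Q-1)b$ and $K=M(2^D-1)$. The labels are the integers $0\le t<2^D$. We view them both as strings of $D$ bits, most significant first, and as numbers $t=\sum_{q=2}^Qt_qb^{Q-q}$ in base $b$.

Each part of the ground set has elements $(q,y)$ for $2\le q\le Q$ and $0\le y<b$. The sets $X_t$ and $Y_t$ are the two copies of $\{(q,t_q):2\le q\le Q\}$. The element $(q,y)$ has the following weights, all others being zero:

- in the first part, $w_1=Mb^{Q-q}(b-1-y)$ and $w_q=K+(Q-q)b+y$;
- in the second part, $w_1=Mb^{Q-q}y$.

Then
$$f_1(F(t,s))=K+M(s-t),\qquad f_q(F(t,s))=K+(Q-q)b+t_q\quad(q\ge2).$$
The bottleneck values lie in $[K,K+M)$ and decrease with $q$. For $s\le t$ we thus have $\Theta(F(t,s))=(f_2,\dots,f_Q,f_1)$, and among such solutions a smaller $t$ is strictly better. Every solution with $s>t$ is worse than all of these.

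For a bit string $\alpha$ of length at most $D$, let $\mathcal G_\alpha$ consist of

- all $F(t,s)$ with $t<s$, and
- for every prefix of $\alpha$ of the form $\beta0$, including $\alpha$ itself if it ends in $0$, all $F(t,s)$ where $t$ begins with $\beta1$ and $s$ begins with $\beta0$.

For a label $\tau$ put $\mathcal F_\tau=\mathcal G_\tau\cup\{F(\tau,\tau)\}$. Members of $\mathcal G_\tau$ of the second kind have $t>\tau$. So $F(\tau,\tau)$ is the only lex-MO solution of $\mathcal F_\tau$. If $\alpha$ is a prefix of $\tau$, then $\mathcal G_\alpha\subseteq\mathcal F_\tau$, and both labels of every member of $\mathcal F_\tau\setminus\mathcal G_\alpha$ begin with $\alpha$.

Ties are broken as follows. Take the shortest prefix $\alpha$ of $\tau$ for which $\mathcal G_\alpha$ contains a minimizer over $\mathcal F_\tau$, and return the first such minimizer in a fixed order. If there is no such prefix, return $F(\tau,\tau)$.

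Call $\alpha$ *active* for $c$ if some $F(t,s)$ with both labels beginning with $\alpha$ is strictly cheaper than every member of $\mathcal G_\alpha$. If $\alpha$ is inactive, the answer to $c$ is the same for all $\tau$ beginning with $\alpha$.

The strings $\beta0$ and $\beta1$ are never both active. Suppose that $F(t,s)$ and $F(t',s')$ were witnesses for them, respectively. Then $F(t',s)\in\mathcal G_{\beta0}$. Also $F(t,s')\in\mathcal G_{\beta1}$, because $t<s'$. Hence $c(F(t,s))<c(F(t',s))$ and $c(F(t',s'))<c(F(t,s'))$, contradicting (3).

An adversary can therefore answer each call by extending its current prefix by one bit to an inactive string. After fewer than $D$ calls, at least two labels $\tau$ are consistent with all answers. Their optimal solutions differ, which proves the deterministic bound.

For the randomized bound, choose $\tau$ uniformly and fix the random choices of an algorithm making at most $T$ calls. At each call, reveal new bits of $\tau$ until the revealed prefix is inactive or is all of $\tau$. The answer depends only on the revealed prefix, so the other bits remain uniform. Each new bit ends this process with probability at least $1/2$. Thus at most $2T$ bits are revealed in expectation, and all $D$ bits are revealed with probability at most $2T/D$. If a bit remains hidden, the output is correct with probability at most $1/2$. The success probability is therefore at most $1/2+T/D$, so $T\ge D/6$. □

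**Theorem 3** *For $Q\ge2$ and $m\ge4Q^2$,*
$$C_0(Q,m)=\lfloor\gamma Q!\rfloor,\qquad C_1(Q,m)=\max\{\gamma Q!,\ (Q-1)\log m\}+O\big(P+\sqrt{P\log m}\big),$$
*with an absolute implied constant. The ratio of $C_1(Q,m)$ to this maximum tends to $1$ as $m\to\infty$, uniformly in $Q$. For randomized algorithms the optimal number of calls is $\Theta(Q!)$ in the pure case and $\Theta(Q!+Q\log m)$ in the mixed case.*

**Proof:**
There are $\lfloor\gamma Q!\rfloor$ patterns in all, so Proposition 5 gives the lower bound on $C_0$. The upper bound is Ehrgott's algorithm, which we restate in our terms. For a pattern $\pi$ of stage $j$, keep the elements with $w_{\pi(i)}(e)\le\theta_i$ for all $i<j$. Order them by $w'$ as in Proposition 4, and give them costs $1,2,4,\dots$. Give prohibitive costs to the rest. If $x(\pi)$ is finite, this single call returns $F$ with $f(F)\le u(\pi,x(\pi))$. By Proposition 1, one call per pattern suffices.

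In the mixed case there are at most $(\gamma+1)P$ open patterns. Propositions 5 and 6 give
$$C_1(Q,m)\ge\max\{\gamma Q!-1-(\gamma+1)P,\ (Q-1)\log m-O(Q\log Q)\}.$$
Since $k=\log m+O(\log Q)$ and $Q\log Q=O(P)$, Theorem 2 matches this up to the stated error.

The relative error is always $O(1/Q)$. For each fixed $Q$ it tends to zero as $m\to\infty$. Together these facts give uniform convergence.

For randomized algorithms, note that stage $Q$ alone has $Q!-P\ge Q!/2$ closed patterns. Also $m\ge4Q^2$ implies $\ell\ge\lfloor\frac12\log m\rfloor$. Propositions 5 and 6 now give the lower bounds, and the deterministic algorithms give the upper bounds. □

### 4.3 Spanning trees and paths

Theorem 3 does not apply to algorithms that inspect the structure of $\mathcal F$. For these we give a conditional bound. The Strong Exponential Time Hypothesis (SETH) [9] states that for every $\delta>0$ there is a clause width for which satisfiability with $n$ variables cannot be decided in time $O(2^{(1-\delta)n})$.

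**Theorem 4** *Assume SETH and let $0<\varepsilon<1$. No algorithm finds a lex-MO spanning tree for $Q$ bottleneck objectives in time $(Q!)^{1-\varepsilon}(Qm)^{O(1)}$, where $Q$ is part of the input. This holds even for weights in $\{0,\dots,Q\}$, and it also holds for paths between two given vertices.*

**Proof:**
Let $\varphi$ be a CNF formula with $n\ge1$ variables and length $|\varphi|$. Choose the least $Q$ with $Q\lfloor\log Q\rfloor\ge n$. Then $Q\log Q\le n+O(Q)$ and $Q=o(n)$.

Split the variables into $Q$ blocks of size at most $\lfloor\log Q\rfloor$. For each block, fix a map from $[Q]$ onto its truth assignments. Every $x\in[Q]^Q$ then encodes an assignment of all variables, and every assignment is encoded.

Fix a nonincreasing $\eta\in[Q]^Q$, and let $\mu_a=|\{i:\eta_i\ge a\}|$. We build a chain of bundles of parallel edges. A spanning tree of this graph, like a path between its two ends, consists of one edge from each bundle. There are two kinds of bundles.

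1. For each $a\in[Q]$ there is a bundle with one edge for every $S\subseteq[Q]$ of size $\mu_a$. This edge has weight $a$ in the criteria of $S$, and $0$ in the others.
2. For each clause there is a bundle with one edge for every triple $(q,a,S)$ of the following form. The value $a\in[Q]$ of block $q$ makes a literal of the clause true, and $S\subseteq[Q]\setminus\{q\}$ has size $\mu_{a+1}$. This edge has weight $a$ in criterion $q$, weight $a+1$ in the criteria of $S$, and $0$ in the others.

We claim that the following are equivalent:

- some $x$ with $\Theta(x)=\eta$ encodes a satisfying assignment;
- all bundles are nonempty and the lex-MO value is $\eta$.

The bundles of the first kind force $\Theta(F)\ge\eta$ for every feasible $F$. Suppose that $x$ is satisfying and $\Theta(x)=\eta$. In the bundle for $a$, choose $S=\{i:x_i\ge a\}$. For a clause satisfied by block $q$, choose $(q,x_q,\{i:x_i>x_q\})$. The resulting $F$ has $f(F)\le x$. Hence $\Theta(F)=\eta$, and $F$ is optimal.

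Conversely, let $\Theta(F)=\eta$ and $x=f(F)$. Suppose $F$ uses the edge $(q,a,S)$ for some clause. Exactly $\mu_{a+1}$ coordinates of $x$ exceed $a$, and all those in $S$ do. Since $q\notin S$ and $x_q\ge a$, we get $x_q=a$. So the clause is satisfied, and the claim is proved.

There are at most $4^Q$ vectors $\eta$, and each graph has at most $(Q+|\varphi|)Q^22^Q$ edges. An algorithm with the stated running time would therefore decide $\varphi$ in time
$$2^{(1-\varepsilon)Q\log Q+O(Q)}|\varphi|^{O(1)}\le2^{(1-\varepsilon)n+o(n)}|\varphi|^{O(1)}.$$
This contradicts SETH. □

Parallel edges are not essential. Subdividing every edge, with the old weights on one half and zero weights on the other, preserves the optimal value for both trees and paths. Adding a sum objective with zero weights extends Theorem 4 to the mixed case.

## References

[1] S.J. Berkowitz. On some relationships between monotone and non-monotone circuit complexity. Technical report, University of Toronto, 1982.

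[2] O. Berman, D. Einav, and G. Handler. The constrained bottleneck problem in networks. *Operations Research*, 38:178–181, 1990.

[3] C.T. Bornstein, N. Maculan, M. Pascoal, and L.L. Pinto. Multiobjective combinatorial optimization problems with a cost and several bottleneck objective functions: An algorithm with reoptimization. *Computers & Operations Research*, 39:1969–1976, 2012.

[4] R. Ehlers. Computing the complete Pareto front. arXiv:1512.05207, 2015.

[5] M. Ehrgott. Lexicographic max-ordering – a solution concept for multicriteria combinatorial optimization. Preprint 268, Fachbereich Mathematik, Universität Kaiserslautern.

[6] F. Gao, L.J. Guibas, D.G. Kirkpatrick, W.T. Laaser, and J. Saxe. Finding extrema with unary predicates. *Algorithmica*, 9:591–600, 1993.

[7] J. Gorski, K. Klamroth, and S. Ruzika. Generalized multiple objective bottleneck problems. *Operations Research Letters*, 40:276–281, 2012.

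[8] H.W. Hamacher and G. Ruhe. On spanning tree problems with multiple objectives. *Annals of Operations Research*, 52:209–230, 1994.

[9] R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *Journal of Computer and System Sciences*, 62:367–375, 2001.

[10] A. Kasperski and P. Zieliński. Bottleneck combinatorial optimization problems with uncertain costs and the OWA criterion. arXiv:1307.4521, 2013.

[11] J. Lee, S. Onn, and R. Weismantel. Nonlinear optimization over a weighted independence system. arXiv:0805.0954, 2008.

[12] D. Lokshtanov, D. Marx, and S. Saurabh. Slightly superexponential parameterized problems. *SIAM Journal on Computing*, 47:675–702, 2018.
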